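\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mo}{\mathcal{M}_1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
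\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainres}[theorem]{Main result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Certifying Hallucinations from Data:\\ Exact Optimality of Pair Search and Sharp Limits Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned decoders for inverse problems can hallucinate, and the feasible sets of the problem govern how large the hallucinations must be. Iagaru, Gottschling, Hansen and Garnier bound the diameters of these sets from below by searching a data set for distant pairs of signals that share a measurement. We determine how much more any method can certify from the same $N$ samples, if it may be wrong with probability $\alpha$. (1) For diameters and for the worst-case kernel size, pair search is exactly optimal. For every forward model, data distribution, sample size and threshold, no method exceeds its probability of certifying the threshold by more than $\alpha$. (2) For the optimal worst-case error, which the kernel size fixes only up to a factor two, more can be certified than the sample exhibits. The largest gain over the empirical value of $N^a$ samples is a step function of $a$, with steps at $a=2-2/k$ and heights equal to the $k$-point Jung constants of the norm. For all quantities witnessed by $k$ points, we lower the known quadratic limit on distribution-free extrapolation to the sharp order $N^{2-2/k}$.
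\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks now reconstruct images in medicine, microscopy and remote sensing, and they sometimes insert convincing structures that the imaged object does not contain \cite{bhadra,troublesome}. Some of these hallucinations can be removed by better training. Others are forced by the measurement process, and only a better instrument will remove them. A user who has to choose between the two remedies needs evidence, and usually the only evidence at hand is a finite collection of reference images.

The underlying task is to recover a signal $x$ from
\begin{equation}\label{eq:problem}
y=F(x,e)=f(x)+e,\qquad x\in\Mo\subset\X,\quad e\in\mathcal{E}\subset\Y ,
\end{equation}
where the forward map $f$ and the noise set $\mathcal{E}$ are known, and the model set $\Mo$ is accessible through samples. The signals in $\Mo$ that can produce $y$ form the feasible set $F_y$. Iagaru, Gottschling, Hansen and Garnier \cite{source} show that realistic, consistent decoders with concentrated outputs hallucinate details of every size below $\diam(F_y)/2$, and of no size above $\diam(F_y)$. They estimate the diameter by the largest distance between two samples in $F_y$, and prove that this estimate converges from below \cite[Theorem 3.9]{source}. We call their method \emph{pair search}.

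Pair search appears to leave room for improvement. It reports the distance between two samples and discards the rest. It never overestimates, although most users would accept a small probability of error in exchange for a stronger conclusion. It may also return nothing: among more than $16{,}500$ fastMRI slices, \cite[\S 5.3]{source} found no pair whose measurements agree up to noise. One might hope to extrapolate from near misses, or to enlarge the data set with a generative model. In the setting of supervised learning, M\"uller, Luo and Barber \cite{MLB} put the corresponding question as follows:
\begin{quote}
``\textit{is it ever possible to have a valid lower bound [\dots] that is higher than the empirical model class risk [\dots]?}''
\end{quote}
We answer this question for the two quantities that measure unavoidable hallucinations, the diameter and the radius of the feasible sets. The two answers differ, and the difference is explained by the number of signals needed to witness each quantity.

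\subsection{Related Work}
Kernel sizes were developed as accuracy bounds in \cite{existence}, and are closely related to the radius of information in optimal recovery \cite{MR}. Versions that can be computed from data appear in \cite{average,source}. These works prove convergence of their estimates, and do not compare them with other uses of the data.

Without distributional assumptions, many quantities admit confidence bounds from one side only \cite{donoho}. Here only lower bounds are informative, since a very rare signal can enlarge a feasible set. The closest result on such lower bounds is \cite[Theorem 4]{MLB}: a valid bound from $N$ samples exceeds the empirical risk of $M$ samples with probability at most $\alpha+N^2/(2M)$. Its resampling proof, of a kind also used in \cite{barber}, applies unchanged to kernel sizes. It leaves open whether $N$ samples can do the work of $N^2$. Two examples in \cite{MLB} show that both the linear and the quadratic order occur for some model classes. The use of repeated observations for distribution-free inference is studied in \cite{leebarber}.

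In property testing, pair search corresponds to the tester that rejects when it sees a violation \cite{FLNRRS,GRsample,fei}. Birthday bounds for finding violations with $k$ points are given in \cite{CFP}. That literature bounds the sample complexity in the worst case over distributions. Our comparison holds for each distribution separately, and for pairs it loses no constant factor.

The proofs borrow three further ideas. The first is the shifting of weight between two variables of a polynomial, due to Motzkin and Straus \cite{MS} and used for hypergraphs by Frankl and R\"odl \cite{FR}. The second is the minimal fragment argument of Park and Pham \cite{PP}, which we combine with a count of bases as in \cite{GW}. The third is the collision statistic of \cite{GRexp}. The constants in our last theorem are ratios of the core radii of Brandenberg and K\"onig \cite{BK}, whose Euclidean values go back to Henk \cite{henk}.

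\subsection{Contributions}
A \emph{certificate of level $\alpha$} is any randomised function of the data that overestimates the quantity of interest with probability at most $\alpha$, whatever the data distribution is. We summarise the results here and state them formally in \S\ref{sec:main}.

\begin{mainres}[Pair Search is Exactly Optimal -- Theorem \ref{thm:pair} and Corollary \ref{cor:ker}]
For every inverse problem \eqref{eq:problem}, data distribution, sample size and $\eta\ge0$, every level-$\alpha$ certificate $L$ for $\diam(F_y)$ or for the worst-case kernel size satisfies
\[
\PP(L>\eta)\le\alpha+\PP(\text{pair search on the same data returns more than }\eta).
\]
\end{mainres}
The proof uses only that a diameter is witnessed by two points. For quantities that need more points, some extrapolation is possible, and we bound its range.

\begin{mainres}[Extrapolation Ends at $N^{2-2/k}$ Samples -- Theorem \ref{thm:order}]
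Let a quantity be witnessed by $k$ points. A level-$\alpha$ certificate from $N$ samples exceeds the empirical value of $M$ fresh samples with probability at most $\alpha+\delta$, as soon as $M\ge(5N/\delta)^{2-2/k}$.
\end{mainres}
The exponent is sharp. More precisely, we determine how far the factor two between the bounds of \cite{source} can be closed from data.

\begin{mainres}[The Exact Gain for the Optimal Worst-Case Error -- Theorem \ref{thm:stairs}]
Let $f$ be any non-zero linear map, let $k\ge2$, and let $2-2/k<a<2-2/(k+1)$. As $N\to\infty$, the largest factor by which a certificate for the optimal worst-case error from $N$ samples can exceed the empirical value of $N^a$ samples is the $k$-point Jung constant $J_k$ of the seminorm.
\end{mainres}
For the $\ell^1$ norm used in the experiments of \cite{source}, this factor is close to $2$ in high dimension for all $a<3/2$. It is at most $8/5$ for all $a>3/2$.

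\section{Preliminaries}\label{sec:prelim}
We first express the bounds on hallucinations as functions of the model set, and then specify the methods that compete with pair search.

\subsection{Problem Outline}
As in \cite{source}, $\X$ and $\Y$ are finite-dimensional real or complex vector spaces. The space $\X$ carries a non-zero seminorm $\|\cdot\|$, for example a norm on a region of interest, and $\Y$ carries a norm $\tn{\cdot}$. The map $f:\X\to\Y$ is continuous, and $\mathcal{E}$ is the open ball of radius $\epsilon>0$ around zero. For $S,A\subset\X$ and $y\in\Y$, put
\[
F_y(S)=\{x\in S:\tn{f(x)-y}<\epsilon\},\qquad \rad(A)=\inf_{z\in\X}\sup_{x\in A}\|x-z\| .
\]
The empty set has radius and diameter zero. We fix a non-empty set $\Y_0\subset\Y$ of measurements of interest, and define
\begin{equation}\label{eq:kerrad}
\Ker(S)=\sup_{y\in\Y_0}\diam F_y(S),\qquad \Rad(S)=\sup_{y\in\Y_0}\rad F_y(S).
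\end{equation}
Then $\Ker/2\le\Rad\le\Ker$. A set is \emph{confusable} if it is contained in $F_y(\X)$ for some $y\in\Y_0$.

For $\Y_0=\{y\}$, the number $\Ker(\Mo)$ is $\diam(F_y)$. For $\Y_0=\Y$, it is the worst-case kernel size $\operatorname{Kersize}(F,\Mo,\mathcal{E})$. The number $\Rad(\Mo)$ is the smallest worst-case error of a decoder on $\Y_0$, since each measurement is best decoded by a centre of its feasible set. The radius also forces hallucinations. If a decoder maps $y$ to $z\in\Mo$ and $0<\eta<\rad F_y(\Mo)$, then some $x\in F_y(\Mo)$ has $\|z-x\|>\eta$. The decoder then hallucinates the detail $z-x$ of size $\eta$ on $x$ for the noise vector $y-f(x)$, in the sense of \cite[Definition 2.5]{source}.

The data $X_1,X_2,\dots$ are independent with a distribution $\mu$ whose support is the model set. We write $\D_N=\{X_1,\dots,X_N\}$, and $\D'_M$ for an independent sample of size $M$ from $\mu$. Pair search returns $\Ker(\D_N)$. For finite $\Y_0$, this is the largest output of Algorithms 1 and 2 in \cite{source}. We abbreviate $\{1,\dots,n\}$ by $[n]$.

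\subsection{Definitions}
Let $\Omega$ be a standard Borel space. In the setting above, $\Omega$ is $\X$ or any Borel set known to contain the model set.

\begin{definition}[Size Functionals and Their Order]\label{def:size}
A \textbf{size functional} assigns a number $\Phi(S)\in[0,\infty)$ to every finite $S\subset\Omega$, such that $\Phi(\emptyset)=0$, $\Phi(S)\le\Phi(S')$ for $S\subset S'$, and each map $(x_1,\dots,x_n)\mapsto\Phi(\{x_1,\dots,x_n\})$ is measurable. It has \textbf{order $k$} if every finite $S$ has a subset $B$ with $|B|\le k$ and $\Phi(B)=\Phi(S)$.
\end{definition}
Both $\Ker$ and $\Rad$ are size functionals. They are measurable because the confusable tuples of a given length form an open set. The functional $\Ker$ has order $2$. By Helly's theorem \cite[Lemma 2.2]{BK}, $\Rad$ has order $r+1$, where $r$ is the real dimension of $\X/\{x:\|x\|=0\}$. For a norm on a region of interest, $r$ is the number of real pixel values in the region.

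\begin{definition}[Certificates]\label{def:cert}
Let $\alpha\in[0,1)$, and let $\xi$ be a random seed independent of the data. A measurable function $L=L(X_1,\dots,X_N,\xi)\in[0,\infty]$ is a \textbf{certificate of level $\alpha$} for $\Phi$ if
\[
\PP_\nu\big(L>\Phi(\supp\nu)\big)\le\alpha
\]
for every finitely supported distribution $\nu$ on $\Omega$. Here $\PP_\nu$ means that the data are drawn from $\nu$. A sequence $L_N=L_N(X_1,\dots,X_N,\xi)$, $N\ge1$, is a \textbf{sequential certificate} of level $\alpha$ if the same condition holds for $\sup_N L_N$.
\end{definition}
The empirical value $\Phi(\D_N)$ is a certificate of level $0$. Any certificate becomes sequential if the terms for all other sample sizes are set to zero.

\begin{remark}[What a Certificate May Use]
Asking for validity only on finite model sets enlarges the class of competitors, and so strengthens our impossibility results. The certificates that we construct are valid for all distributions. A certificate may use unlimited computation, and it may be tuned to the distribution $\mu$ on which it will be evaluated. Knowledge that the signals are sparse, or lie on a given manifold, is included through the choice of $\Omega$.
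\end{remark}

\begin{definition}[$k$-Point Jung Constants]\label{def:jung}
For $k\ge2$ and finite $A\subset\X$, let $\rad_k(A)$ be the largest radius of a subset of $A$ with at most $k$ points. Set
\[
J_k=\sup\big\{\rad(A)/\rad_k(A):\ A\subset\X\text{ finite},\ \rad(A)>0\big\}.
\]
\end{definition}
Since $\rad_2(A)=\diam(A)/2$, we have $2\ge J_2\ge J_3\ge\cdots$, and $J_k=1$ for $k\ge r+1$.

\section{Main Results}\label{sec:main}
In \S\ref{sec:pair} we characterise the quantities whose empirical value cannot be improved. In \S\ref{sec:order} we bound the improvement for quantities of any order, and in \S\ref{sec:stairs} we determine it for the optimal worst-case error. The proofs are given in the Appendix.

\subsection{Necessary and Sufficient Conditions for Optimality of the Empirical Value}\label{sec:pair}

\begin{theorem}[Order Two Characterises Exact Optimality]\label{thm:pair}
For a size functional $\Phi$, the following are equivalent.
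\begin{itemize}
\item[(i)] $\Phi$ has order $2$.
\item[(ii)] For every $\alpha\in[0,1)$, every sequential certificate $(L_N)$ of level $\alpha$, every distribution $\mu$ on $\Omega$ and every $\eta\ge0$,
\[
\PP_\mu\big(L_N>\eta\ge\Phi(\D_N)\text{ for some }N\big)\le\alpha .
\]
\end{itemize}
\end{theorem}
Thus a method can announce a size $\eta$ before pair search does only as often as it is allowed to be wrong. To see why, take two signals that together witness a size above $\eta$. A sample without a witness contains at most one of them. The probability of an early announcement is therefore a convex function of how their total mass is divided, and it does not decrease when all that mass is given to a suitable one of the two. Repeating this step leads to a model set without witnesses, on which every announcement is an error.

\begin{corollary}[Pair Search is Exactly Optimal]\label{cor:ker}
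Let $L$ be a level-$\alpha$ certificate for $\Ker$ from $N$ samples, let $\mu$ be a distribution on $\Omega\subset\X$, and let $\eta\ge0$. Let $p_\eta$ be the probability that $\{X_1,X_2\}$ is confusable and $\|X_1-X_2\|>\eta$. Then
\begin{equation}\label{eq:ker}
\PP_\mu(L>\eta)\le\alpha+\PP_\mu\big(\Ker(\D_N)>\eta\big)\le\alpha+\binom N2p_\eta .
\end{equation}
The same holds for a certificate for any quantity bounded above by $\Ker$, such as $\Rad$.
\end{corollary}
Taking $\eta=\Ker(\Mo)-t$ shows that any rate of convergence that a certificate attains on $\mu$ is attained by pair search, with the same constants and a failure probability larger by at most $\alpha$. Certifying $\eta$ with probability $\alpha+\delta$ requires $N\ge(2\delta/p_\eta)^{1/2}$. For comparison, the argument of \cite{MLB} gives $\alpha+N^2/(2M)+\binom M2p_\eta$ in \eqref{eq:ker}, which forces only $N\gtrsim p_\eta^{-1/4}$.

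The conclusion does not depend on asking for validity on discrete distributions.

\begin{proposition}[Validity for Reweightings of the Data Distribution Suffices]\label{prop:density}
Let $\Y_0=\Y$, let $\mu$ have bounded support in $\X$, and let $\eta>0$. Suppose that $L=L(X_1,\dots,X_N,\xi)$ satisfies $\PP_\nu(L>\eta)\le\alpha$ for every $\nu$ that has a bounded density with respect to $\mu$ and $\Ker(\supp\nu)\le\eta$. Put
\[
C=\{(x,x'):\ \|x-x'\|\ge\eta,\ \tn{f(x)-f(x')}\le2\epsilon\}.
\]
Then $\PP_\mu\big(L>\eta\text{ and }(X_i,X_j)\notin C\text{ for all }i,j\in[N]\big)\le\alpha$.
\end{proposition}

\subsection{Quantifiable Bounds on Extrapolation}\label{sec:order}
For higher orders, we measure the strength of a certificate by the number of samples that the empirical value needs to catch up with it.

\begin{theorem}[Extrapolation Ends at $N^{2-2/k}$ Samples]\label{thm:order}
Let $\Phi$ be a size functional of order $k\ge2$, and let $L$ be a level-$\alpha$ certificate for $\Phi$ from $N$ samples. For every distribution $\mu$ on $\Omega$ and every $M\ge1$,
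\[
\PP_\mu\big(L>\Phi(\D'_M)\big)\le\alpha+5\,N\,M^{-k/(2k-2)} .
\]
\end{theorem}
The constant does not depend on $k$, so the quadratic order of \cite{MLB} is recovered as $k\to\infty$. The proof uses $\D'_M$ to replace the witnesses with $k$ points by a sparse graph of pairs, to which the convexity argument above applies.

\subsection{Certifying the Optimal Worst-Case Error}\label{sec:stairs}
Pair search gives the lower bound $\Ker(\D_N)/2$ on the error of every decoder. The empirical radius $\Rad(\D_N)$ is at least as large. The next theorem states how far a certificate can go beyond both.

\begin{theorem}[The Exact Gain is a Step Function]\label{thm:stairs}
Let $\Omega=\X$, $k\ge2$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] \textbf{(No Gain Above $J_k$)} Every level-$\alpha$ certificate $L$ for $\Rad$ from $N$ samples satisfies, for all $\mu$ and $M$,
\[
\PP_\mu\big(L>J_k\Rad(\D'_M)\big)\le\alpha+5\,N\,M^{-k/(2k-2)} .
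\]
\item[(ii)] \textbf{(Every Smaller Gain Occurs)} Let $\Y_0=\Y$ and let $f$ have unbounded range. For $0<J<J_k$ and $\delta\in(0,1)$, there is $c>0$ such that the following holds for all large $N$. There are a finite model set $\Mo$, with uniform distribution $\mu$, and a level-$\alpha$ certificate $L$ for $\Rad$ from $N$ samples such that
\[
\PP_\mu\big(L=\Rad(\Mo)>J\Rad(\D'_M)\big)\ge1-\delta\qquad\text{for all }M\le c\,N^{2-2/(k+1)} .
\]
\end{itemize}
Consequently, under the assumptions on $\Y_0$ and $f$ in (ii), and for $2-2/k<a<2-2/(k+1)$,
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\ \sup_{\mu,L}\ \PP_\mu\big(L>J\Rad(\D'_{\lceil N^a\rceil})\big)=
\begin{cases}1,&0<J<J_k,\\ \alpha,&J\ge J_k,\end{cases}
\end{equation}
where $L$ ranges over the level-$\alpha$ certificates for $\Rad$ from $N$ samples.
\end{theorem}
The model set in (ii) has about $N^2$ distinguishable backgrounds, and each carries the same finite family of details, which the noise conceals. A sample of size $N$ meets a few backgrounds twice. The frequency with which the two details coincide certifies that some background carries the entire family. A sample needs order $N^{2-2/(k+1)}$ points before it shows $k+1$ details on one background. If $f$ is linear, the amplitude of the details does not depend on $N$.

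For a Euclidean seminorm, Henk's inequality and its equality case \cite[Proposition 3.6]{BK} state that
\begin{equation}\label{eq:henk}
J_k=\sqrt{\frac{k\,r}{(k-1)(r+1)}}\qquad(2\le k\le r+1).
\end{equation}
Moreover, $J_2=1$ exactly when the unit ball of the quotient space is a parallelotope \cite[Proposition 3.4]{BK}, as for the real $\ell^\infty$ norm. In that case $\Rad=\Ker/2$, and pair search is exactly optimal for the error too. We also need the constants for $\ell^1$.

\begin{proposition}[The Steps for the $\ell^1$ Norm]\label{prop:l1}
Let $\beta_k=\EE|\sigma_1+\dots+\sigma_k|/k$ for independent uniform signs $\sigma_i$. For the $\ell^1$ norm on $\R^r$ and $k\ge2$, we have $J_k\le1/(1-\beta_k)$, and $J_k$ tends to this bound as $r\to\infty$. If $r\ge4$ is a power of two, then $J_3\ge2-2/r$.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Range of $a$ & $(1,\frac43)$ & $(\frac43,\frac32)$ & $(\frac32,\frac85)$ & $(\frac85,\frac53)$ & $(\frac53,\frac{12}7)$\\
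\midrule
$\ell^1$ & $2$ & $2$ & $8/5$ & $8/5$ & $16/11$\\
$\ell^2$ & $\sqrt2$ & $\sqrt{3/2}$ & $\sqrt{4/3}$ & $\sqrt{5/4}$ & $\sqrt{6/5}$\\
$\ell^\infty$ & $1$ & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{The largest gain of a certificate from $N$ samples over the empirical radius of $N^a$ samples, for real signals in the limit $r\to\infty$.}
\end{table}

\begin{remark}[The Exponent in Theorem \ref{thm:order} is Sharp]
Let $k\ge3$, and take a Euclidean seminorm with $r=k-1$. Then $\Rad$ has order $k$, and $J_{k-1}>1$ by \eqref{eq:henk}. Theorem \ref{thm:stairs}(ii), applied with $k-1$ and $J=1$, gives a certificate that exceeds $\Rad(\D'_M)$ with probability at least $1-\delta$ for $M\le cN^{2-2/k}$.
\end{remark}

\section{A Method for Certifying More than Half the Diameter}\label{sec:method}
The certificate in Theorem \ref{thm:stairs}(ii) is valid for every distribution, but it is designed to be powerful on one. For Euclidean seminorms in high dimension, the first step can be attained without knowledge of the model set. Algorithm \ref{alg:pairs} uses typical distances within feasible sets, as does the average kernel size of \cite{average}, and turns them into a confidence bound for the unknown model set.

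\begin{algorithm}[h]
\caption{Certifying the optimal worst-case error for a Euclidean seminorm}\label{alg:pairs}
\begin{algorithmic}
\Require $X_1,\dots,X_N$, fixed measurements $y_1,\dots,y_K\in\Y_0$, and $\alpha\in(0,1)$
\State Label each $X_i$ by the least $j$ with $\tn{f(X_i)-y_j}<\epsilon$, or by $0$ if there is none
\State For each label $j\ge1$, group the samples with that label into disjoint pairs, in order of their indices
\State Let $\Delta_1,\dots,\Delta_T$ be the distances within all these pairs
\State \Return $L=2^{-1/2}\,\alpha^{1/(2T)}\,(\Delta_1\cdots\Delta_T)^{1/T}$, or $L=0$ if $T=0$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Validity of Algorithm \ref{alg:pairs}]\label{prop:alg}
If $\|\cdot\|$ is induced by a semi-inner product, then $\max\{L,\Ker(\D_N)/2\}$ is a level-$\alpha$ certificate for $\Rad$.
\end{proposition}
Suppose that the feasible sets are disjoint congruent regular simplices with $q$ vertices, and that $\mu$ is uniform. Given $T\ge1$, all the $\Delta_i$ equal the diameter with probability at least $1-T/q$. The output is then $\sqrt2\,\alpha^{1/(2T)}$ times half the diameter. For $\log(1/\alpha)\ll T\ll q$ this approaches $\sqrt2$, which is the largest value of $J_2$ in \eqref{eq:henk}.

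\section{Applications}\label{sec:applications}
We apply the results to two of the settings studied in \cite{source}, and to the question of \cite{MLB}. No new numerical experiments are reported.

\subsection{Sub-Sampled MRI Scans}
Fix the noise level in advance. By Theorem \ref{thm:pair} with $\eta=0$, the probability that pair search returns zero while another valid method reports a positive kernel size is at most $\alpha$. This covers methods that train a generative model on the data and search among its outputs, because the whole procedure is a randomised function of the data. The failure of the automatic search on fastMRI in \cite{source} therefore cannot be repaired by a better distribution-free method. Slices of one patient need not be independent for this conclusion. One may take a whole scan as one sample, since the kernel size of a union of scans still has order $2$.

The required amount of data can be very large. If $f(X_1)$ has a bounded density on a subspace of real dimension $m$, then $p_0=O(\epsilon^m)$ as $\epsilon\to0$. By Corollary \ref{cor:ker}, at least of order $\epsilon^{-m/2}$ samples are needed to certify any positive size with probability $\alpha+\delta$, however large the true kernel size is.

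\subsection{Patch-Wise Super-Resolution}
The Sentinel-2 experiments of \cite{source} use the $\ell^1$ norm on patches with $r=4\cdot16\cdot16=1024$ values. Proposition \ref{prop:l1} gives $J_3>1.998$ and $J_4\le8/5$. For this norm and forward map, there are thus model sets on which $N$ samples certify $1.998$ times the bound that pair search obtains from $cN^{3/2}$ samples. Against the empirical radius of $(5N/\delta)^{3/2}$ samples, a gain above $8/5$ has probability at most $\alpha+\delta$ for every distribution.

\subsection{Falsification of Model Classes}
Let $\mathcal G$ be a class of predictors with a non-negative loss. Let $\hat L$ be a level-$\alpha$ distribution-free lower bound, from $N$ samples, on the smallest risk in $\mathcal G$, as in \cite{MLB}. Put $\Phi(S)=0$ if the infimum of the empirical risk on $S$ is zero, and $\Phi(S)=1$ otherwise, and assume that $\Phi$ is measurable. If $\nu$ is finitely supported and $\Phi(\supp\nu)=0$, then the smallest risk under $\nu$ is zero. Hence $\mathbf 1\{\hat L>0\}$ is a level-$\alpha$ certificate for $\Phi$. If $\Phi$ has order $2$, Theorem \ref{thm:pair} gives
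\[
\PP\big(\hat L>0\text{ and }\mathcal G\text{ interpolates }\D_N\big)\le\alpha .
\]
This applies, under squared loss, to real-valued $1$-Lipschitz functions and to monotone functions, since these interpolate a finite set whenever they interpolate each pair in it. If $\Phi$ has order $k$ and $\mathcal G$ almost surely interpolates $M$ samples, Theorem \ref{thm:order} gives $\PP(\hat L>0)\le\alpha+5NM^{-k/(2k-2)}$. For such classes, the range of interpolation capacities between $N$ and $N^2$ left undecided by the general results of \cite{MLB} ends at $N^{2-2/k}$.

\section{Discussion}
The results concern methods whose validity rests on the samples alone. Knowing a set that contains $\Mo$ does not help, because the distributions in our proofs are supported on subsets of $\Mo$. Knowing that certain unseen signals belong to $\Mo$ can help. Convexity of the model set is information of this kind. So is the judgement of an expert that a synthetic image is realistic, which is used in the detail-pasting method of \cite{source}. Theorem \ref{thm:pair} shows that some input beyond the samples is necessary to certify a larger kernel size.

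There are several limitations. The comparison in Theorem \ref{thm:pair} is made at each fixed threshold $\eta$, and we do not claim that $\PP(L>\Ker(\D_N))\le\alpha$. The set $\Y_0$ is fixed and is not treated as evidence about $\Mo$. If measurements of further random signals are used as evidence, those signals must be counted in $N$. Finally, the model sets in Theorem \ref{thm:stairs}(ii) are constructed for the purpose and grow with $N$. How much of the gain is available for natural images is an empirical question.

\section{Conclusion}
Pair search is an optimal way to certify feasible-set diameters and kernel sizes, for each distribution and each sample size. The resulting bound on the error of a decoder can be improved by up to the Jung constant of the norm. The improvement over larger data sets is given by the constants $J_k$, and it disappears beyond order $N^{2r/(r+1)}$ samples for a region of interest with $r$ values.

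\appendix
\section{Proofs}
Graphs may have loops. A set of vertices is \emph{independent} if it contains no vertex with a loop and no two adjacent vertices. For a tuple $v=(v_1,\dots,v_n)$ and $I\subset[n]$, we write $v_I=\{v_i:i\in I\}$.

\subsection{Two Lemmas}
The first lemma is the shifting argument of \cite{MS,FR}, in a form that allows repeated variables.

\begin{lemma}\label{lem:shift}
Let $G$ be a graph on $[n]$. Let $h(p_1,\dots,p_n)$ be a non-zero polynomial with non-negative coefficients and no constant term. Suppose that the variables in each of its monomials are indexed by an independent set. Then the maximum of $h$ over probability vectors is attained at a vector with independent support.
\end{lemma}
\begin{proof}
The variables of vertices with loops do not occur in $h$. As $h\ne0$, some vertex has no loop. Moving the mass of all vertices with loops to it does not decrease $h$. Hence some maximiser vanishes on the vertices with loops. Choose such a maximiser $p$ with the smallest support.

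Suppose that $u\neq v$ are adjacent and both lie in the support. No monomial contains both $p_u$ and $p_v$. If we replace $(p_u,p_v)$ by $(p_u+s,p_v-s)$, the value of $h$ therefore takes the form $h_1(p_u+s)+h_2(p_v-s)$, where $h_1,h_2$ are polynomials with non-negative coefficients. This is convex in $s\in[-p_u,p_v]$. One of the endpoints is thus a maximiser with smaller support, a contradiction.
\end{proof}

\begin{lemma}\label{lem:resample}
Let $(L_m)$ be a sequential certificate of level $\alpha$ for a size functional $\Phi$. Let $v\in\Omega^n$, $t\ge0$, and let $G$ be a graph on $[n]$ such that $\Phi(v_I)\le t$ for every independent set $I$. Let $I_1,\dots,I_N$ be independent and uniform on $[n]$, and independent of $\xi$. Then
\[
\PP\big(\text{for some }m\le N,\ L_m(v_{I_1},\dots,v_{I_m},\xi)>t\text{ and }\{I_1,\dots,I_m\}\text{ is independent in }G\big)\le\alpha .
\]
\end{lemma}
\begin{proof}
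Let $h(p)$ be the probability of this event when the indices have distribution $p$. Subsets of independent sets are independent, so we may take $m$ to be the first time that $L_m>t$. Therefore
\[
h(p)=\sum_{m=1}^N\ \sum_{\substack{(i_1,\dots,i_m)\in[n]^m\\ \{i_1,\dots,i_m\}\text{ independent}}}c_m(i_1,\dots,i_m)\,p_{i_1}\cdots p_{i_m},
\]
where $c_m(i_1,\dots,i_m)$ is the probability over $\xi$ that this first time is $m$ on the data $v_{i_1},\dots,v_{i_m}$. If $h=0$, there is nothing to prove. Otherwise Lemma \ref{lem:shift} gives a maximiser $p^*$ with independent support. The distribution $\nu=\sum_ip^*_i\delta_{v_i}$ has $\Phi(\supp\nu)\le t$, and so
\[
h(1/n,\dots,1/n)\le h(p^*)\le\PP_\nu\big(\sup_mL_m>t\big)\le\alpha .\qedhere
\]
\end{proof}

We apply Lemma \ref{lem:resample} to each realisation of a tuple $V=(V_1,\dots,V_n)$ with law $\mu^{\otimes n}$, independent of the indices and the seed. Let $E_n$ be the event that $I_1,\dots,I_N$ are distinct. Then $\PP(E_n^c)\le N^2/(2n)$, and conditionally on $E_n$ the tuple $(V_{I_1},\dots,V_{I_N})$ has law $\mu^{\otimes N}$. Hence
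\begin{equation}\label{eq:tv}
\text{the law of }(V_{I_1},\dots,V_{I_N})\text{ is within }\frac{N^2}{2n}\text{ of }\mu^{\otimes N}\text{ in total variation.}
\end{equation}

\subsection{Proofs of Theorem \ref{thm:pair}, Corollary \ref{cor:ker} and Proposition \ref{prop:density}}
\begin{proof}[Proof of Theorem \ref{thm:pair}]
Assume (i). Given $V$, join $i,j\in[n]$, possibly equal, if $\Phi(\{V_i,V_j\})>\eta$. Since $\Phi$ has order $2$, a set $I$ is independent if and only if $\Phi(V_I)\le\eta$. Apply Lemma \ref{lem:resample} with $t=\eta$, average over $V$, and use \eqref{eq:tv}. This gives
\[
\PP_\mu\big(L_m>\eta\ge\Phi(\D_m)\text{ for some }m\le N\big)\le\alpha+\frac{N^2}{2n}.
\]
Letting first $n\to\infty$ and then $N\to\infty$ proves (ii).

Assume that (i) fails. Then there is a finite set $S$, with $q=|S|\ge3$, such that
\[
\Phi(S)>\eta:=\max\{\Phi(B):B\subset S,\ |B|\le2\}.
\]
Let $L_2=\Phi(S)$ if $X_1$ and $X_2$ are distinct points of $S$, and $L_2=0$ otherwise. Let $L_N=0$ for $N\ne2$. An error is possible only if $\supp\nu$ omits a point of $S$. By the Cauchy--Schwarz inequality, its probability is then at most
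\[
\nu(S)^2-\sum_{x\in S}\nu(\{x\})^2\le1-\frac1{q-1}=:\alpha .
\]
For the uniform distribution on $S$, however, $\PP(L_2>\eta\ge\Phi(\D_2))=1-1/q>\alpha$. So (ii) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ker}]
The first inequality follows from Theorem \ref{thm:pair} for $\Phi=\Ker$, and the second is a union bound over pairs. A certificate for a smaller quantity is also a certificate for $\Ker$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:density}]
Identify $\X$ with a real coordinate space, and partition it into half-open cubes of side $2^{-l}$. The finitely many cubes of positive $\mu$-measure are the vertices of a graph. Join $Q$ and $Q'$, possibly equal, if $\overline Q\times\overline{Q'}$ meets $C$.

For a probability vector $p$ on these cubes, put $\nu_p=\sum_Qp_Q\,\mu(\cdot\mid Q)$. Let $h(p)$ be the probability under $\nu_p$ that $L>\eta$ and that the cubes containing the samples form an independent set. Conditioning on the sequence of cubes shows that $h$ is zero or satisfies the hypotheses of Lemma \ref{lem:shift}. If $p$ has independent support, no pair of points of $\supp\nu_p$ lies in $C$. Then $\Ker(\supp\nu_p)\le\eta$, and so $h(p)\le\alpha$. It follows that $h\le\alpha$ on all probability vectors. This includes $p_Q=\mu(Q)$, for which $\nu_p=\mu$.

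The set $C$ is closed. Hence, for almost every sample with no pair in $C$, its cubes form an independent set for all large $l$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
Write $W=\D'_M$ and $\theta=NM^{-k/(2k-2)}$. We may assume that $\theta\le1/5$. Let $V$ and $I_1,\dots,I_N$ be as above and independent of $W$, with $n$ to be chosen. Put $L^*=L(V_{I_1},\dots,V_{I_N},\xi)$. By \eqref{eq:tv},
\begin{equation}\label{eq:star}
\PP_\mu\big(L>\Phi(W)\big)\le\PP\big(L^*>\Phi(W)\big)+\frac{N^2}{2n}.
\end{equation}

\noindent\textit{Step 1: counting fragments.} Call $U\subset[n]$ a \emph{fragment} if it is minimal under inclusion among the sets with $\Phi(W\cup V_U)>\Phi(W)$. Fragments are non-empty. We claim that every fixed $U$ with $|U|=m\ge1$ satisfies
\begin{equation}\label{eq:fragment}
\PP(U\text{ is a fragment})\le\binom km\Big/\binom{M+m}m .
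\end{equation}
To prove this, list the $M$ samples of $W$ and the $m$ samples indexed by $U$ as $Z=(Z_1,\dots,Z_{M+m})$. Call an index $i$ \emph{essential} if
\[
\Phi(Z_{[M+m]\setminus\{i\}})<\Phi(Z_{[M+m]}).
\]
Since $\Phi$ has order $k$, there is $B\subset[M+m]$ with $|B|\le k$ and $\Phi(Z_B)=\Phi(Z_{[M+m]})$. By monotonicity, every essential index lies in $B$. So at most $\binom km$ sets of $m$ indices consist of essential indices only. If $U$ is a fragment, then the last $m$ indices are all essential, by minimality. The law of $Z$ is invariant under permutations, and \eqref{eq:fragment} follows.

As $\binom nm/\binom{M+m}m\le(n/M)^m$, the expected number of fragments of size $m$ is at most $\binom km(n/M)^m$.

\medskip
\noindent\textit{Step 2: reduction to a graph.} Given $V$ and $W$, define a graph $G$ on $[n]$. Put a loop at $i$ if $\{i\}$ is a fragment. For each larger fragment, join its two smallest elements. By Step 1, the expected number of loops is at most $kn/M$, and the expected number of other edges is at most $(1+n/M)^k$. A union bound gives
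\[
\PP\big(\{I_1,\dots,I_N\}\text{ is not independent}\big)\le\frac{kN}M+\frac{N^2}{n^2}\Big(1+\frac nM\Big)^k .
\]
An independent set $I$ contains no fragment, so $\Phi(V_I)\le\Phi(W\cup V_I)=\Phi(W)$. Lemma \ref{lem:resample} therefore applies with $t=\Phi(W)$, for each realisation of $V$ and $W$. Together with \eqref{eq:star}, it yields
\begin{equation}\label{eq:master}
\PP_\mu\big(L>\Phi(W)\big)\le\alpha+\frac{kN}M+\frac{N^2}{2n}+\frac{N^2}{n^2}\Big(1+\frac nM\Big)^k .
\end{equation}

\noindent\textit{Step 3: the case $M\ge2^k$.} Take $n=\lfloor(M/2)^{k/(k-1)}\rfloor$. Then $n\ge M\ge4$, and hence
\[
\Big(1+\frac nM\Big)^k\le\Big(\frac{2n}M\Big)^k\le n,\qquad n\ge\frac45\Big(\frac M2\Big)^{k/(k-1)}\ge\frac15M^{k/(k-1)} .
\]
The last two terms of \eqref{eq:master} thus sum to at most $\frac{15}2\theta^2\le\frac32\theta$. Moreover,
\[
\frac{kN}M=k\,\theta\,M^{-(k-2)/(2k-2)}\le k\,2^{-(k-2)/2}\,\theta\le3\theta .
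\]
The right-hand side of \eqref{eq:master} is therefore at most $\alpha+5\theta$.

\medskip
\noindent\textit{Step 4: the case $M<2^k$.} Here plain resampling suffices. Validity of $L$ for the empirical distribution of $V$ gives $\PP(L^*>\Phi(V_{[n]}))\le\alpha$. The sample $W$ contains $b=\lfloor M/n\rfloor$ disjoint blocks of $n$ samples. If $\Phi(V_{[n]})>\Phi(W)$, then $V$ has the strictly largest value of $\Phi$ among $b+1$ exchangeable blocks. This has probability at most $1/(b+1)\le n/M$. With $n=\lceil N\sqrt{M/2}\rceil$, inequality \eqref{eq:star} gives
\[
\PP_\mu\big(L>\Phi(W)\big)\le\alpha+\frac nM+\frac{N^2}{2n}\le\alpha+(1+\sqrt2)\frac N{\sqrt M}.
\]
Finally, $N/\sqrt M=\theta M^{1/(2k-2)}\le2\theta$ and $2(1+\sqrt2)<5$. \qed

\subsection{Proof of Theorem \ref{thm:stairs}}
\noindent\textit{Part (i).} For finite $S$, let $\Phi_k(S)$ be the largest radius of a confusable subset of $S$ with at most $k$ points. This is a size functional of order $k$. Definition \ref{def:jung} gives $\Phi_k\le\Rad\le J_k\Phi_k$. Hence $L/J_k$ is a level-$\alpha$ certificate for $\Phi_k$, and $L>J_k\Rad(\D'_M)$ implies $L/J_k>\Phi_k(\D'_M)$. Theorem \ref{thm:order} gives the claim.

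\medskip
\noindent\textit{Part (ii): the model set.} Choose a finite set $A$ with $\rad(A)>J\rad_k(A)$, and let $q=|A|\ge2$. Put $\gamma=1/(2q(q-1))$, so that $1/(q-1)=1/q+2\gamma$. Choose an integer $T_0\ge1$ with $\exp(-2\gamma^2T_0)\le\min\{\alpha,\delta/4\}$, and set
\[
\Lambda=\max\{2T_0,16/\delta\},\qquad n=\Big\lfloor\binom N2\Big/\Lambda\Big\rfloor .
\]
For large $N$, we have $n\ge N^2/(4\Lambda)$.

Since $f$ has unbounded range, there are $b_1,\dots,b_n\in\X$ with $\tn{f(b_i)-f(b_j)}\ge4\epsilon$ for $i\ne j$. By continuity, there is $\lambda>0$ such that $\tn{f(b_j+\lambda x)-f(b_j)}<\epsilon$ for all $j$ and all $x\in A$. Define the \emph{clusters} $A_j=b_j+\lambda A$, and let $\Mo$ be their union. Each cluster is confusable. The images under $f$ of points in different clusters are more than $2\epsilon$ apart, so no confusable set meets two clusters. Thus $\Rad(\Mo)=\lambda\rad(A)=:\rho$.

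\medskip
\noindent\textit{The certificate.} Label each sample by its cluster, or by $0$ if it lies outside $\Mo$. Let $T$ be the number of clusters that receive at least two samples. Call such a cluster \emph{tied} if its first two samples are equal. Put $L=\rho$ if $T\ge T_0$ and at most $(1/q+\gamma)T$ clusters are tied. Put $L=0$ otherwise.

Let $\nu$ be any distribution on $\X$. If all the points of some cluster are atoms of $\nu$, then $\Rad(\supp\nu)\ge\rho$ and no error can occur. Otherwise, condition on the labels. The samples remain independent, and those in cluster $j$ have the distribution $\nu(\cdot\mid A_j)$, which is carried by at most $q-1$ points. The $T$ clusters are therefore tied independently, each with probability at least $1/(q-1)=1/q+2\gamma$. Hoeffding's inequality gives $\PP_\nu(L=\rho)\le\exp(-2\gamma^2T_0)\le\alpha$. So $L$ has level $\alpha$.

\medskip
\noindent\textit{Its value under $\mu$.} Under $\mu$, the labels are independent and uniform on $[n]$. Let $T'$ count the pairs of samples with equal labels. It is a sum of pairwise independent indicators, so its variance is at most its mean, and its mean is $\binom N2/n\ge\Lambda$. Chebyshev's inequality gives
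\[
\PP(T'<T_0)\le\PP\big(T'<\tfrac12\EE T'\big)\le4/\Lambda\le\delta/4 .
\]
We have $T=T'$ unless some cluster receives three samples. That event has probability at most $N^3/n^2$, which is at most $\delta/4$ for large $N$. Given the labels, the $T$ clusters are tied independently with probability $1/q$. If $T\ge T_0$, Hoeffding's inequality shows that more than $(1/q+\gamma)T$ of them are tied with probability at most $\delta/4$. Altogether, $\PP_\mu(L=\rho)\ge1-3\delta/4$.

\medskip
\noindent\textit{The empirical value.} Let $M\le cN^{2k/(k+1)}$. The probability that some cluster receives at least $k+1$ of the $M$ samples is at most
\[
\binom M{k+1}n^{-k}\le c^{k+1}(4\Lambda)^k .
\]
Choose $c>0$, independently of $N$, so that this is at most $\delta/4$. Outside this event, $\Rad(\D'_M)\le\lambda\rad_k(A)<\rho/J$. This proves (ii).

\medskip
\noindent\textit{The limit \eqref{eq:limit}.} For $J<J_k$, apply (ii) with arbitrarily small $\delta$, using $a<2-2/(k+1)$. For $J\ge J_k$, part (i) and $a>2-2/k$ show that the limit superior is at most $\alpha$. The certificate that ignores the data, and returns $\infty$ with probability $\alpha$ and $0$ otherwise, attains $\alpha$. \qed

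\subsection{Proof of Proposition \ref{prop:l1}}
\noindent\textit{Upper bound.} Let $\psi(u)=\min\{u,1-u\}$. Let $\pi$ be a finitely supported distribution on $\R^r$, whose coordinates have distribution functions $H_1,\dots,H_r$. The mean $\ell^1$ distance to a point is minimised by a coordinatewise median, and
\begin{equation}\label{eq:median}
w(\pi):=\min_z\int\|x-z\|_1\,d\pi(x)=\sum_{j=1}^r\int_\R\psi(H_j(t))\,dt .
\end{equation}
Clearly $w(\pi)\le\rad(\supp\pi)$. For finite $A$, the minimax theorem, with $z$ restricted to a box containing $A$, gives a distribution $\pi$ on $A$ with $w(\pi)=\rad(A)$.

Let $\hat\pi$ be the empirical distribution of $k$ independent draws from $\pi$. By \eqref{eq:median},
\[
\rad_k(A)\ge\EE\,w(\hat\pi)=\sum_{j=1}^r\int_\R g(H_j(t))\,dt,\qquad g(u)=\sum_{i=0}^k\psi(i/k)\binom ki u^i(1-u)^{k-i}.
\]
The function $g$ is the Bernstein polynomial of a concave function, and so it is concave. Also $g(0)=g(1)=0$ and $g(1/2)=(1-\beta_k)/2$. Hence $g\ge(1-\beta_k)\psi$ on $[0,1]$, which gives $\rad_k(A)\ge(1-\beta_k)\rad(A)$.

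\medskip
\noindent\textit{The limit.} Let $q\ge k$ and $r\ge2^q$. Index $2^q$ of the coordinates by $\sigma\in\{-1,1\}^q$. Let $A=\{x_1,\dots,x_q\}$, where $x_i(\sigma)=2^{-q}\sigma_i$ and the remaining coordinates are zero. For the uniform distribution $\pi$ on $A$, \eqref{eq:median} gives $\rad(A)\ge w(\pi)=1-\beta_q$. For $B\subset[q]$ with $|B|=k$, put $z(\sigma)=2^{-q}\sign(\sum_{j\in B}\sigma_j)$. By symmetry, each $i\in B$ satisfies
\[
\|x_i-z\|_1=1-\EE\Big[\sigma_i\sign\Big(\sum_{j\in B}\sigma_j\Big)\Big]=1-\beta_k .
\]
So $J_k\ge(1-\beta_q)/(1-\beta_k)$. The claim follows from $\beta_q\le q^{-1/2}$.

\medskip
\noindent\textit{Powers of two.} We use the Hadamard configuration, which is classical for the two-point constant \cite{dolnikov}. Let $A$ consist of the rows of the Sylvester--Hadamard matrix of order $r$. All columns but one contain equally many entries $1$ and $-1$, so \eqref{eq:median} gives $\rad(A)\ge r-1$. Any two rows are at distance $r$. The coordinatewise majority of three rows lies coordinatewise between each two of them, so its distances to any two of them sum to $r$. All three distances thus equal $r/2$. Hence $\rad_3(A)\le r/2$ and $J_3\ge2-2/r$. \qed

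\subsection{Proof of Proposition \ref{prop:alg}}
Let $\nu$ be a distribution with $\rho=\Rad(\supp\nu)<\infty$. Almost surely $\Ker(\D_N)/2\le\rho$, so only $L$ can cause an error. Condition on the labels, and assume $T\ge1$. The $T$ pairs are independent. The two members $X,X'$ of a pair with label $j$ are independent, with a common distribution carried by $F_{y_j}(\supp\nu)$. Hence
\[
\EE\|X-X'\|^2=2\min_z\EE\|X-z\|^2\le2\rho^2 .
\]
If $\rho=0$, then $L=0$ almost surely. Otherwise $\prod_{i=1}^T\big(\Delta_i^2/(2\rho^2)\big)$ has conditional mean at most $1$, and $L>\rho$ holds exactly when this product exceeds $1/\alpha$. Markov's inequality completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{barber} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.
\bibitem{bhadra} S.~Bhadra, V.~A. Kelkar, F.~J. Brooks, and M.~A. Anastasio. On hallucinations in tomographic image reconstruction. \emph{IEEE Trans. Med. Imaging}, 40, 2021.
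\bibitem{BK} R.~Brandenberg and S.~K\"onig. No dimension-independent core-sets for containment under homothetics. \emph{Discrete Comput. Geom.}, 49, 2013. Statements are numbered as in arXiv:1010.4229.
\bibitem{CFP} X.~Chen, Y.~Fei, and S.~Patel. Distribution-free testing of decision lists with a sublinear number of queries. In \emph{STOC}, 2024.
\bibitem{dolnikov} V.~L. Dol'nikov. Jung constant in $\ell_1^n$. \emph{Math. Notes}, 42, 1987.
\bibitem{donoho} D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16, 1988.
\bibitem{fei} Y.~Fei. Testing properties of edge distributions. arXiv:2603.22702, 2026.
\bibitem{FLNRRS} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. In \emph{STOC}, 2002.
\bibitem{FR} P.~Frankl and V.~R\"odl. Hypergraphs do not jump. \emph{Combinatorica}, 4, 1984.
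\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.
\bibitem{GRexp} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{GRsample} O.~Goldreich and D.~Ron. On sample-based testers. \emph{ACM Trans. Comput. Theory}, 8, 2016.
\bibitem{troublesome} N.~M. Gottschling, V.~Antun, A.~C. Hansen, and B.~Adcock. The troublesome kernel: on hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. \emph{SIAM Review}, 67, 2025.
\bibitem{existence} N.~M. Gottschling, P.~Campodonico, V.~Antun, and A.~C. Hansen. On the existence of optimal multi-valued decoders and their accuracy bounds for ill-posed inverse problems. arXiv:2311.16898, 2023.
\bibitem{average} N.~M. Gottschling, D.~Iagaru, J.~Gawlikowski, and I.~Sgouralis. Average kernel sizes -- computable sharp accuracy bounds for inverse problems. arXiv:2510.10229, 2025.
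\bibitem{henk} M.~Henk. A generalization of Jung's theorem. \emph{Geom. Dedicata}, 42, 1992.
\bibitem{source} D.~Iagaru, N.~M. Gottschling, A.~C. Hansen, and J.~Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146, 2026.
\bibitem{leebarber} Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In \emph{NeurIPS}, 2021.
\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
\bibitem{MLB} M.~M. M\"uller, Y.~Luo, and R.~F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765, 2025.
\bibitem{PP} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37, 2024.
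\end{thebibliography}

\end{document}
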